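# How Many Relays Must Stay Awake? The Price of Bounded Memory in Relay Selection with Channel Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node forwarding a packet in a sleep-wake cycling sensor network meets its relays one at a time. Each relay reveals a reward distribution on waking up, and the reward itself can be learnt by paying for a probe. The optimal policy may keep every unprobed relay awake. We study the worst-case fraction $\varepsilon_m$ of the optimal payoff that is lost when at most $m$ can be kept awake. This is Pandora's box problem with room for only $m$ unopened boxes. Rewards are independent and non-negative, their distributions lie in a class closed under scaling, and the packet may be dropped for reward zero.

Let $\gamma_m$ be the largest Gini coefficient of the maximum of $n\ge m$ independent samples from a distribution in the class. For a known number of i.i.d. relays with a common probing cost, we prove that $10^{-6}\gamma_{2m}\le\varepsilon_m\le70\gamma_m$. Hence the loss decays exponentially for finitely many channel gains, but only as $1/\log m$ under Rayleigh fading and as $1/\sqrt{\log m}$ under log-normal shadowing. When waiting is free, a policy with $m+1$ awake relays and no advance knowledge of the relay sequence loses at most $\gamma_m\log_2(1/\gamma_m)+O(\gamma_m)$, for any arrival order and any probing costs. This is optimal, including the leading constant, for Rayleigh, log-normal and monotone hazard rate rewards.

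## I. Introduction

Consider a sensor node that holds an alarm packet while its neighbors are asleep. The neighbors wake up one after another. The location of a neighbor indicates how good a relay it is likely to be, but its actual quality depends on a channel gain, which costs energy to measure. The node would like to postpone measuring a mediocre relay, because a better one may still appear. To postpone, however, it must keep that relay awake, and keeping radios on is what sleep-wake cycling is meant to avoid.

Naveen and Kumar [1] formulated this relay selection problem. They analyzed the policy RST-OPT, which is optimal when only one unprobed relay can be kept awake, and compared it numerically with the unrestricted optimum GLB-OPT. With five relays and four possible channel gains, the two were very close. This raises a design question. Is a small number of awake relays enough in general, and if not, what determines the number required?

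We answer this question, in the worst case and up to absolute constants, for every fading law with finite mean reward. The answer depends on one statistic: the relative increase in the expected best of $n$ rewards when $n$ is doubled. In wireless terms this is the marginal gain from multiuser diversity. It is also the Gini coefficient of the best of $n$ rewards.

***Outline and Our Contributions:*** Section II describes the model and the related work. Section III expresses the payoff in terms of indices. Section IV treats a forwarder that knows the statistics of its relays, and Section V one that does not. Our main technical contributions, with $\varepsilon_m$ and $\gamma_m$ as in the abstract, are the following.

- For i.i.d. relays with a common probing cost, a single-threshold policy loses at most $70\gamma_m$ (Theorem 1). The bound is uniform in the number of relays, their locations, and the waiting and probing costs. The reward distributions need not be stochastically ordered.
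- For every class of distributions closed under scaling, the worst-case loss is at least $10^{-6}\gamma_{2m}$ (Theorem 2). Thus, guaranteeing a loss of at most $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ awake relays for finitely many gains, $\exp(\Theta(1/\varepsilon))$ under Rayleigh fading, and $\exp(\Theta(1/\varepsilon^2))$ under log-normal shadowing (Corollary 1).
- If the fading law is arbitrary, the worst-case ratio of the restricted optimum to GLB-OPT equals the Hill–Kertz constant $0.745\ldots$ for every finite $m$ (Theorem 3). The guarantee follows from known results. The new part is that no finite memory improves it.
- When waiting is free, we give a policy for an unknown, adversarial sequence of relays with unequal probing costs (Theorem 4). Under a regularity condition, met by Rayleigh, log-normal and monotone hazard rate rewards, its loss is asymptotically optimal (Theorem 5).

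Section VI concludes. The longer proofs are in the Appendix.

## II. System Model: Relay Selection with $m$ Awake Relays

***Reward Structure:*** Let $\mathcal F$ be a class of distributions on $[0,\infty)$ with finite positive means. We assume that $\mathcal F$ is *closed under scaling*: if it contains the law of $X$, then it contains the law of $cX$ for every $c>0$. We identify a distribution with its c.d.f.

In the channel model of [1], a relay at location $\ell$ has reward $c_\ell G^{1-a}$. Here $c_\ell$ is determined by progress and path loss, $G$ is the channel gain, and $a$ is a trade-off parameter, which we take in $[0,1)$. The corresponding class consists of the positive multiples of $X=G^{1-a}$. We call it the *scale family* of $X$. We allow $G$ to be unbounded.

***Sleep-Wake Process:*** There are $N$ relays, which wake up in sequence. Relay $i$ has a distribution $F_i\in\mathcal F$ and a reward $R_i$ drawn from $F_i$. The pairs $(F_i,R_i)$ are i.i.d., with $\mathbb E R_i<\infty$. The law $L$ of $F_i$ represents the distribution of relay locations, and is arbitrary. An *instance* consists of $N$, $L$, a waiting cost $\tau\ge0$ and a probing cost $\delta>0$. Until Section V, the forwarder knows the instance.

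***Sequential Decision Problem:*** The forwarder can repeatedly take the following actions.

- *Continue*: pay $\tau$, and observe the distribution of the next relay.
- *Probe* an awake relay: pay $\delta$, and observe its reward.
- Put an unprobed relay to *sleep*, after which it is unavailable.
- *Stop*, and collect the largest probed reward. If no relay has been probed, the packet is dropped and the reward is zero.

The *payoff* $V(\pi)$ of a possibly randomized policy $\pi$ is its expected reward minus its expected costs. This is the objective of [1], with the sign reversed and the trade-off multiplier absorbed into $\tau$. We have added the option of dropping so that optimal payoffs are non-negative and their ratios are meaningful. See the remark after Theorem 2.

***Restricted Class $\Pi_m$:*** Let $m\ge1$. A policy is in $\Pi_m$ if, whenever a wake-up raises the number of awake unprobed relays to $m+1$, it first puts one of them to sleep. The best probed relay always remains available. Thus $\Pi_1$ is the restricted class of [1]. Let $V_m$ be the optimal payoff within $\Pi_m$, and $V_\infty$ the unrestricted optimum. The *price of memory* is
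$$\varepsilon_m=\sup\Big(1-\frac{V_m}{V_\infty}\Big),$$
where the supremum is over all instances with distributions in $\mathcal F$ and $V_\infty>0$.

***Diversity Gain:*** For $F\in\mathcal F$, let $M_n$ be the maximum of $n$ independent samples from $F$, let $M_n'$ be an independent copy, and put $\mu_n=\mathbb E M_n$. Then
$$\mu_{2n}-\mu_n=\mathbb E(M_n'-M_n)^+=\int_0^\infty F^n(1-F^n)\,dx. \tag{1}$$
Define
$$g_n(F)=\frac{\mu_{2n}}{\mu_n}-1=\frac{\mathbb E|M_n-M_n'|}{2\,\mathbb E M_n},\qquad \gamma_m=\sup_{F\in\mathcal F}\ \sup_{n\ge m}g_n(F).$$
The number $g_n(F)\in[0,1]$ is the Gini coefficient of $M_n$, and is unchanged by scaling. Throughout, $\log$ has base 2 and $\log^+=\max\{\log,0\}$.

***Related Work:*** Without waiting costs or a memory limit, ours is the Pandora's box problem of Weitzman [2]. With waiting costs, the unrestricted problem is still solved by an index policy. This follows from the work of Keller and Oldale [3], Greminger [4], and Fershtman and Pavan [5]. Our Lemma 1 is the accounting argument of Kleinberg, Waggoner and Weyl [6]. We claim no novelty for these facts.

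When no box can be recalled, the problem reduces to a prophet inequality [6], [7]. For i.i.d. variables the optimal constant is $0.745\ldots$ [8]–[10]. This is the best general guarantee for $\Pi_m$ that we know how to obtain from earlier work, and it does not depend on $m$. Guarantees tending to one are known for many samples from a single light-tailed distribution [11], [12]. They do not give a bound uniform in $N$ and $L$, since a mixture of scaled light-tailed laws need not be light-tailed.

In other models, boxes are lost through deadlines [13], [14] or at random [15], [16]. In ours the searcher decides which boxes to lose, subject to a capacity. Such a capacity has been studied for best-arm identification [17], but we know of no earlier bounds that describe its effect on Pandora's problem as a function of $m$.

Two ideas in our proofs have precedents. Assessing a member of a heterogeneous group through independent copies of that member is the idea behind test scores [18], [19]. Using a geometric grid for an unknown optimal value is standard in streaming optimization [20].

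## III. Restricted Class $\Pi_m$: An Index Formulation

### A. Indices and the Payoff Identity

The *index* $\sigma_i$ of relay $i$ is the solution of $\mathbb E[(R_i-\sigma_i)^+\mid F_i]=\delta$. Its *capped reward* is $\kappa_i=\min\{R_i,\sigma_i\}$. Let $\alpha$ solve $\mathbb E(\kappa_i-\alpha)^+=\tau$, with $\alpha=\infty$ if $\tau=0$. Put
$$K_i=\min\{\kappa_i,\alpha\},\qquad V=\mathbb E\max\{0,K_1,\dots,K_N\}.$$
For accounting purposes, we allow a policy to select any probed relay, or none. This does not change any optimal payoff. Let $W_i\ge I_i\ge S_i$ indicate that relay $i$ is waited for, probed, and selected, respectively.

**Lemma 1.** *Every policy satisfies*
$$V(\pi)=\mathbb E\sum_iS_iK_i-\mathbb E\sum_i(I_i-S_i)(R_i-\sigma_i)^+-\mathbb E\sum_i(W_i-S_i)(\kappa_i-\alpha)^+. \tag{2}$$
*In particular, $V_\infty\le V$.*

*Proof:* Whether relay $i$ is probed does not depend on $R_i$, given the distributions. Hence $\delta\,\mathbb EI_i=\mathbb E[I_i(R_i-\sigma_i)^+]$. Similarly, $W_i$ is independent of $(F_i,R_i)$, so $\tau\,\mathbb EW_i=\mathbb E[W_i(\kappa_i-\alpha)^+]$. Substitute these and $R_i=K_i+(\kappa_i-\alpha)^++(R_i-\sigma_i)^+$ into the payoff. ∎

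### B. A Single-Threshold Policy

Assume $V>0$, so that $\alpha>0$. Fix a threshold $\theta\in(0,\alpha]$ and a number $u\in[0,1]$. A relay is *urgent* if $\sigma_i>\theta$. A relay with $\sigma_i=\theta$ is declared urgent with probability $u$, independently. Rank the relays by index, breaking ties in favor of urgent relays and then of earlier ones. The policy HOLD waits for the relays in turn and acts as follows.

1. If $m+1$ unprobed relays are awake, put the lowest-ranked one to sleep.
2. Probe an urgent relay as soon as it wakes up. If $\kappa_i>\alpha$, select it and stop.
3. After relay $N$, probe the awake relays in decreasing order of rank, as long as the next index exceeds zero and every capped reward seen. Select the probed relay with the largest capped reward, if that is positive.

To analyze HOLD, follow Step 1 through all $N$ relays, as if Step 2 never stopped the process. The resulting set of *sleepers* depends only on the distributions and the urgency labels. Let $\mathcal G$ denote this information, and let $B$ be the number of urgent relays.

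If some sleeper has a positive index, let $t$ be the index of the highest-ranked sleeper, let $A$ be the set of relays ranked above it, and put
$$\Delta=\mathbb E\Big[\big(t-\max_{i\in A}R_i\big)^+\,\Big|\,\mathcal G\Big].$$
Otherwise put $t=\Delta=0$.

**Lemma 2.** *We have $t\le\theta$, and $|A|\ge\max\{m,B\}$ when $t>0$. Further,*
$$V-V(\mathrm{HOLD})\le\delta\,\mathbb EB+\mathbb E\Delta,\qquad \mathbb Et\le V+\mathbb E\Delta. \tag{3}$$
*If $\theta=\alpha$ and $u=0$, the term $\delta\,\mathbb EB$ can be omitted.*

*Proof:* Available in Appendix A. ∎

*Discussion:* With $m=N$, $\theta=\alpha$ and $u=0$, there are no sleepers. We recover the known formula $V_\infty=V$. For smaller $m$, (3) displays the two ways to lose: probing a relay too early, and putting a useful relay to sleep.

## IV. Restricted Class $\Pi_m$: The Price of Memory

### A. Upper Bound

Let $\gamma>0$ satisfy $\gamma\ge\gamma_m$. By (1) and Jensen's inequality, for every $F\in\mathcal F$ and $n\ge m$,
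$$\mathbb E(M_n-\mu_n)^+=\mathbb E(\mu_n-M_n)^+\le\gamma\mu_n. \tag{4}$$
We first record what a small $\gamma$ implies about a single distribution.

**Lemma 3.** *Let $\gamma\le1/6$. Let $R\sim F\in\mathcal F$ have index $\sigma$ at probing cost $\delta$, let $0<t\le\sigma$, and put $p=\mathbb P(R>t)$. Then*

(i) $p\ge\min\{1/(2m),\ \delta/(16\gamma t)\}$;

(ii) $\mathbb E(t-M_n)^+\le\gamma t\big(4+\log^+\frac1{np}\big)$ *for every $n\ge m$.*

*Proof:* Available in Appendix B. ∎

The next lemma is the key step. It shows that enough relays of index at least $t$ come close to delivering a reward of $t$, however different their distributions are. We allow unequal probing costs for later use.

**Lemma 4.** *Let $\gamma\le1/6$ and $t,\beta>0$. Let $A$ be a finite set of independent relays with fixed distributions in $\mathcal F$, probing costs $\delta_i$, and indices at least $t$. If $\sum_{i\in A}\min\{1/m,\delta_i/\beta\}\ge1$, then*
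$$\mathbb E\big(t-\max_{i\in A}R_i\big)^+\le\gamma t\Big(9+\log^+\frac{\gamma t}{\beta}\Big).$$

*Proof:* Put $n_i=\max\{m,\lfloor\beta/\delta_i\rfloor\}$. Then $w=\sum_{i\in A}1/n_i\ge1$ and $n_i\ge\beta/(2\delta_i)$. By Lemma 3(i),
$$n_i\,\mathbb P(R_i>t)\ge\min\{1/2,\ \beta/(32\gamma t)\}.$$
Lemma 3(ii) therefore bounds each $\int_0^tF_i^{n_i}dx$ by $\gamma t(9+\log^+(\gamma t/\beta))$. The weighted arithmetic–geometric mean inequality gives
$$\prod_{i\in A}F_i\le\prod_{i\in A}\big(F_i^{n_i}\big)^{1/(wn_i)}\le\sum_{i\in A}\frac{F_i^{n_i}}{wn_i}.$$
Integrate over $[0,t]$. ∎

**Theorem 1.** *For the model of Section II, every class $\mathcal F$ and every $m\ge1$, we have $\varepsilon_m\le70\gamma_m$.*

*Proof:* It suffices to prove that, for each positive $\gamma$ with $\gamma_m\le\gamma\le1/70$, HOLD can be tuned to lose at most $70\gamma V$. Let $\lambda(x)=N\,\mathbb P(\sigma_1>x)$, and define
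$$\theta_0=\min\{x\ge m\delta/\gamma:\ \lambda(x)\le\gamma x/\delta\},\qquad\theta=\min\{\theta_0,\alpha\},\qquad k=\gamma\theta/\delta.$$
The minimum exists because $\lambda$ is right-continuous.

If $\theta_0\le\alpha$ and $k>m$, then $\lambda(\theta)\le k\le\lambda(\theta-)$, and we choose $u$ so that $\mathbb EB=k$. In all other cases take $u=0$. The definition of $\theta_0$ gives two properties:

(a) if $k>m$, then $\mathbb EB\ge k$;

(b) if $\theta_0\le\alpha$, then $k\ge m$ and $\mathbb EB\le k$.

Suppose $k\ge m$. By Lemma 3(i), an urgent relay has $R_i>\theta$, and hence $K_i\ge\theta$, with conditional probability at least $1/(16k)$. By independence,
$$V\ge\theta\big(1-e^{-\mathbb EB/(16k)}\big)\ge\frac{\theta\,\mathbb EB}{16k+\mathbb EB}. \tag{5}$$

We now bound the two losses in (3). If $\theta_0>\alpha$, the first is absent. Otherwise, (b) and (5) give
$$\delta\,\mathbb EB=\gamma\theta\,\mathbb EB/k\le17\gamma V.$$

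For the second, apply Lemma 4 conditionally on $\mathcal G$, with $\beta=|A|\delta$. When $t>0$,
$$\Delta\le9\gamma t+\gamma\theta\log^+(k/|A|).$$
The logarithm vanishes if $k\le m$. If $k>m$, it is at most $k/|A|\le2k/(B+1)$. Since $B$ is binomial, $\mathbb E[1/(B+1)]\le1/\mathbb EB$. Moreover, (a) and (5) give $\mathbb EB\ge k$ and $\theta\le17V$. Thus, in either case,
$$\mathbb E\Delta\le9\gamma(V+\mathbb E\Delta)+34\gamma V.$$
As $\gamma\le1/70$, this yields $\mathbb E\Delta\le50\gamma V$. The total loss is at most $67\gamma V$. ∎

### B. Lower Bound

The hard instances use only two scaled copies of one distribution.

**Lemma 5.** *Let $X\sim F\in\mathcal F$, let $k\ge m$ be an integer, and let $0\le x<y$ satisfy $\mathbb P(X\ge y)\ge1/(4k)$. Then*
$$\varepsilon_m\ge2^{-11}\Big(\frac{k-m+1}{k}\Big)^3\Big(1-\frac xy\Big)F(x)^k.$$

*Proof:* There are $k+1$ relays, a few of which are slightly stronger than the rest. Lack of memory forces the forwarder either to give up an ordinary relay or to probe it early. Giving it up is costly if it has the only good channel. Probing it early is costly if a strong relay with a good channel wakes up later. The complete proof is in Appendix C. ∎

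**Theorem 2.** *For the model of Section II, every class $\mathcal F$ closed under scaling and every $m\ge1$, we have $\varepsilon_m\ge10^{-6}\gamma_{2m}$.*

*Proof:* Put $\zeta=27\cdot2^{11}\varepsilon_m$. Fix $X\sim F\in\mathcal F$ and $n\ge2m$. We show that $g_n(F)\le12\zeta$, which suffices since $12\cdot27\cdot2^{11}<10^6$. We may assume $\zeta\le1/12$.

Let $y_k$ be the largest $y$ with $\mathbb P(X\ge y)\ge1/(4k)$, so that $\mathbb P(X>y_k)\le1/(4k)$. For $k\ge\lfloor3m/2\rfloor$ we have $(k-m+1)/k\ge1/3$, and Lemma 5 gives
$$(y_k-x)F(x)^k\le\zeta y_k,\qquad0\le x\le y_k. \tag{6}$$

Now take $k=\lfloor3n/4\rfloor$, which is at least $n/2$ and at least $\lfloor3m/2\rfloor$. Put $z_i=y_{2^ik}$. Since $F(z_i)^{2^{i+1}k}\ge1/2$, applying (6) at $2^{i+1}k$ gives $z_{i+1}-z_i\le2\zeta z_{i+1}$. Hence $z_i\le z_0(1-2\zeta)^{-i}$. The $z_i$ increase to the essential supremum of $X$, so $z_0>0$. On $[z_i,z_{i+1})$ we have $1-F^n\le n/(2^{i+2}k)\le2^{-(i+1)}$. Therefore
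$$\int_{z_0}^\infty(1-F^n)\,dx\le2\zeta z_0\sum_{i\ge0}(2-4\zeta)^{-(i+1)}\le3\zeta z_0.$$
Below $z_0$, (6) and $n/k\ge4/3$ give
$$\int_0^{z_0}F^n\,dx\le\int_0^\infty\min\big\{1,(\zeta z_0/v)^{4/3}\big\}\,dv=4\zeta z_0.$$
By (1), $\mu_{2n}-\mu_n\le7\zeta z_0$. Also, $\mu_n\ge(1-4\zeta)z_0\ge2z_0/3$. Thus $g_n(F)\le12\zeta$. ∎

*Remark:* The hard instances have $\tau=0$. A waiting cost changes each payoff by at most $N\tau$, so the lower bound also holds if $\tau>0$ is required. All their indices are positive, so it holds if dropping is forbidden, as in [1].

The upper bound also has a version without dropping. Use $-\infty$ in place of zero in Step 3. A sleeper of non-positive index then causes no loss, because rewards are non-negative. The same proof bounds the additive gap between the two optima by $70\gamma_mV$, with $V$ as defined in Section III. If $\alpha\le0$, the choice $\theta=\alpha$, $u=0$ loses nothing.

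### C. Consequences for Fading Laws

Let $n(\varepsilon)=\min\{n:\gamma_n\le\varepsilon\}$. By Theorems 1 and 2, the number of awake relays needed to guarantee a loss of at most $\varepsilon$ lies between $n(10^6\varepsilon)/2$ and $n(\varepsilon/70)$.

**Corollary 1.** *For a scale family, $\varepsilon_m\to0$ if and only if $\mathbb E|M_n/\mu_n-1|\to0$. For $X=G^{1-a}$, the following rates hold, with constants depending on $a$ and the law of $G$.*

| Channel gain $G$ | $\varepsilon_m$ | Awake relays for loss $\varepsilon\to0$ |
|---|---|---|
| Finitely many values, the largest with probability $p<1$ | $(1-p)^{m+O(\log m)}$ | $(1+o(1))\,\ln\varepsilon/\ln(1-p)$ |
| Uniform on an interval | $\Theta(1/m)$ | $\Theta(1/\varepsilon)$ |
| Exponential (Rayleigh fading) | $\Theta(1/\log m)$ | $\exp(\Theta(1/\varepsilon))$ |
| Log-normal (shadowing) | $\Theta(1/\sqrt{\log m})$ | $\exp(\Theta(1/\varepsilon^2))$ |
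| Pareto with finite mean | $\Theta(1)$ | no finite number |

*For the class of all monotone (non-decreasing) hazard rate distributions, $\varepsilon_m=\Theta(1/\log m)$.*

*Proof:* Available in Appendix D. ∎

*Discussion:* The criterion in Corollary 1 is the version in mean of Gnedenko's relative stability of maxima [21]. The experiments in [1] belong to the first row of the table, whereas the shadowing that motivates probing belongs to the fourth. Quantizing the channel gain thus changes the worst-case memory requirement from exponential in $1/\varepsilon^2$ to logarithmic in $1/\varepsilon$. Our constants are not optimized, and are too large to predict the numerical gap observed in [1].

### D. Arbitrary Fading

Let $v_n(Y)$ be the optimal stopping value, without recall, of $n$ independent copies $Y_1,\dots,Y_n$ of an integrable $Y\ge0$. We use the following known result. There is a constant $c_{\rm HK}=0.745\ldots$ such that
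$$v_n(Y)\ge c_{\rm HK}\,\mathbb E\max_{i\le n}Y_i \tag{7}$$
for all $n$ and $Y$ [10], and no larger constant has this property [8], [9].

**Theorem 3.** *If $\mathcal F$ contains all distributions on $[0,\infty)$ with finite positive mean, then $\varepsilon_m=1-c_{\rm HK}$ for every $m\ge1$. The supremum is approached by instances in each of which all reward distributions are scaled copies of one Bernoulli distribution.*

*Proof:* The guarantee is the reduction of [6], [7] combined with (7). For the converse, we spread each variable of a hard instance for (7) over so many relays that any $m$ of them are of negligible value. Details are in Appendix E. ∎

## V. Blind Policies: Forwarding without Configuration

HOLD needs $N$ and $L$ to set its threshold. Since a main reason for using local forwarding rules is to avoid a configuration phase, we now remove this knowledge.

Let $\tau=0$. An adversary fixes a finite sequence of relays with distributions $F_i\in\mathcal F$, probing costs $\delta_i>0$ and independent rewards. A *blind* policy knows only its memory size and $\mathcal F$. It sees $(F_i,\delta_i)$ when relay $i$ wakes up. It learns that the sequence has ended only when it tries to continue past the last relay. It may then probe the relays still awake.

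The benchmark is $V=\mathbb E\max\{0,\kappa_1,\dots,\kappa_N\}$, where $\sigma_i$ is computed with cost $\delta_i$. This is the optimal payoff when all relays are known and available from the start [2], [6]. Identity (2) holds with the same proof. Let $\widehat\varepsilon_m$ be the infimum, over randomized blind policies $\pi\in\Pi_m$, of the supremum of $1-V(\pi)/V$ over sequences with $V>0$.

### A. A Budget Policy

Put $\gamma=\gamma_m>0$. Relays of non-positive index are put to sleep. For any other relay, define its *level* $\ell_i$ to be the largest integer power of $1+\gamma$ not exceeding $\sigma_i$. Call the relay *cheap* if $\delta_i\le\gamma^2\ell_i/m$. The policy BUDGET acts as follows.

1. Probe a cheap relay at once if less than $\gamma^2\ell_i$ has been spent at its level. Otherwise put it to sleep.
2. Among the relays that are not cheap, keep awake the $m$ with the highest indices.
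3. When the sequence ends, perform Step 3 of HOLD.

This policy is in $\Pi_{m+1}$. The extra place lets it probe a newcomer while holding $m$ other relays.

**Theorem 4.** *Let $\tau=0$ and $\gamma_m>0$. For arbitrary arrival orders and probing costs,*
$$\widehat\varepsilon_{m+1}\le\gamma_m\Big(\log\frac1{\gamma_m}+57\Big).$$
*When $\gamma_m\le1/6$, BUDGET achieves this bound.*

*Proof:* Lemma 4 controls the loss due to the highest sleeper. Lemma 3(i) shows that spending $C$ in Step 1 is possible only if $V$ is at least a constant times $C/\gamma$. See Appendix F. ∎

### B. Optimality of the Leading Term

**Theorem 5.** *Let $\tau=0$. Suppose $0<\gamma_m\to0$, and that some $F\in\mathcal F$ satisfies*
$$\min_{m\le n\le m/\gamma_m}g_n(F)=(1-o(1))\gamma_m. \tag{8}$$
*Then $\widehat\varepsilon_m=(1+o(1))\gamma_m\log(1/\gamma_m)$. The lower bound holds even for scaled copies of $F$ with a common probing cost.*

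*Proof:* The adversary presents blocks of steadily improving relays. It ends the sequence after a block in which the policy probes little. See Appendix G. ∎

*Discussion:* Appendix D shows that (8) holds for Rayleigh fading, log-normal shadowing and the monotone hazard rate class. For the last of these,
$$\widehat\varepsilon_m=(1+o(1))\frac{\ln\ln m}{\ln m}.$$
Thus a one-pass $(1-\varepsilon)$-approximation to Pandora's problem with monotone hazard rate rewards needs room for $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ unopened boxes, and this much room suffices.

The extra logarithm has a simple interpretation. A blind forwarder must divide its probing budget among roughly $1/\gamma_m$ reward levels. Each halving of the budget at the level that turns out to matter costs a fraction $\gamma_m$ of the reward.

## VI. Conclusion

We studied how much a forwarder loses by keeping only $m$ unprobed relays awake. For i.i.d. relays with a common probing cost, the worst-case relative loss lies between constant multiples of $\gamma_{2m}$ and $\gamma_m$. This determines the memory requirement for the standard fading laws. For blind forwarders with free waiting, we gave a general upper bound and showed that its leading term is exact under condition (8). It remains open to find the leading constant of $\varepsilon_m$ under Rayleigh fading, and to treat spatially correlated channel gains.

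## References

[1] K. P. Naveen and A. Kumar, "Relay selection with channel probing in sleep-wake cycling wireless sensor networks," *ACM Trans. Sensor Networks*, vol. 11, no. 3, 2015. arXiv:1107.5778.

[2] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, 1979.

[3] G. Keller and A. Oldale, "Branching bandits: a sequential search process with correlated pay-offs," *J. Economic Theory*, vol. 113, 2003.

[4] R. P. Greminger, "Optimal search and discovery," *Management Science*, vol. 68, 2022. arXiv:1911.07773.

[5] D. Fershtman and A. Pavan, "Searching for 'arms': experimentation with endogenous consideration sets," working paper, 2024.

[6] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," in *Proc. ACM EC*, 2016.

[7] H. Esfandiari, M. HajiAghayi, B. Lucier, and M. Mitzenmacher, "Online Pandora's boxes and bandits," in *Proc. AAAI*, 2019. arXiv:1901.10698.

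[8] T. P. Hill and R. P. Kertz, "Comparisons of stop rule and supremum expectations of i.i.d. random variables," *Ann. Probability*, vol. 10, 1982.

[9] R. P. Kertz, "Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality," *J. Multivariate Analysis*, vol. 19, 1986.

[10] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld, "Posted price mechanisms and optimal threshold strategies for random arrivals," *Math. Operations Research*, vol. 46, 2021.

[11] D. P. Kennedy and R. P. Kertz, "The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables," *Ann. Probability*, vol. 19, 1991.

[12] A. Braun, M. Buttkus, and T. Kesselheim, "Asymptotically optimal welfare of posted pricing for multiple items with MHR distributions," in *Proc. ESA*, 2021.

[13] G. Amanatidis, B. Berger, T. Ezra, M. Feldman, F. Fusco, R. Reiffenhäuser, and A. Tsikiridis, "Pandora's box problem with time constraints," arXiv:2407.15261.

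[14] S. Qin, C. Zhang, Y. Zhang, and Z. Zhu, "A 1/2-approximation for Pandora's problem with deadlines," arXiv:2610.13775, 2026.

[15] D. B. Brown and C. Uru, "Sequential search with acquisition uncertainty," *Management Science*, 2024.

[16] Nanda Kishore B, "Pandora's box with disappearing boxes: an unconditional half and its limits," arXiv:2612.07197, 2026.

[17] S. Assadi and C. Wang, "Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," in *Proc. STOC*, 2020.

[18] J. Kleinberg and M. Raghu, "Team performance with test scores," *ACM Trans. Economics and Computation*, vol. 6, 2018.

[19] S. Sekar, M. Vojnović, and S.-Y. Yun, "A test score-based approach to stochastic submodular optimization," *Management Science*, vol. 67, 2021.

[20] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: massive data summarization on the fly," in *Proc. KDD*, 2014.

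[21] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Ann. Mathematics*, vol. 44, 1943.

[22] J. Pickands III, "Moment convergence of sample extremes," *Ann. Mathematical Statistics*, vol. 39, 1968.

## Appendix A: Proof of Lemma 2

Only non-urgent relays are held, and every urgent relay outranks them. Hence no sleeper is urgent, $t\le\theta$, and $A$ contains all urgent relays. When the highest-ranked sleeper was put to sleep, $m$ awake relays outranked it. Thus $|A|\ge\max\{m,B\}$.

We examine the three sums in (2), starting with the last. A relay with $\kappa_i>\alpha$ is urgent, and is selected if it is waited for. The third sum is therefore zero.

Suppose a relay probed in Step 3 has $R_i>\sigma_i$. Its capped reward $\sigma_i$ then exceeds all earlier ones and is at least every remaining index, so it is selected. Hence only urgent relays contribute to the second sum, and their expected contribution is at most $\delta\,\mathbb EB$. If $\theta=\alpha$ and $u=0$, a probed urgent relay with $R_i>\sigma_i$ has $\kappa_i>\alpha$ and is selected. In that case the second sum is zero.

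The first sum equals the maximum of zero and the $K_i$ of the non-sleepers. If Step 2 stops the process, this holds because both equal $\alpha$. Otherwise $K_i=\kappa_i$ for all $i$, and Step 3 omits only relays that cannot raise the maximum.

If $t=0$, the sleepers cannot raise the maximum either. If $t>0$, every sleeper has $K_i\le t$, while every $i\in A$ is a non-sleeper with $K_i\ge\min\{R_i,t\}$. Consequently,
$$\max\{0,K_1,\dots,K_N\}-\sum_iS_iK_i\le\big(t-\max_{i\in A}R_i\big)^+$$
and
$$t\le\max\{0,K_1,\dots,K_N\}+\big(t-\max_{i\in A}R_i\big)^+.$$
Taking expectations proves (3). ∎

## Appendix B: Proof of Lemma 3

*Proof of Part (i):* Since $\mathbb E(R-t)^+\ge\delta$, we have $p>0$. Suppose $p<1/(2m)$, and let $k=\lfloor1/(2p)\rfloor$. Then $k\ge m$ and $1/4\le kp\le1/2$. For $x\ge t$, the Bonferroni inequalities give
$$F(x)^k\ge\tfrac12,\qquad1-F(x)^k\ge\tfrac34k\,(1-F(x)).$$
Put $U=\mathbb E(M_k-t)^+=\int_t^\infty(1-F^k)\,dx$. The first inequality and (1) give $U\le2\gamma\mu_k\le2\gamma(t+U)$, so $U\le3\gamma t$. The second gives
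$$\delta\le\mathbb E(R-t)^+\le\frac{4U}{3k}\le16\gamma tp.$$

*Proof of Part (ii):* Let $j=\lceil\log^+(1/(np))\rceil$ and $k=2^jn$. Then $kp\ge1$, so $\mathbb P(M_k>t)>1/2$. By (4), $t\le(1+2\gamma)\mu_k$. Also $\mu_k\le(1+\gamma)^j\mu_n$. Therefore
$$\mu_n\ge(1+\gamma)^{-(j+2)}t\ge\big(1-(j+2)\gamma\big)t.$$
If $t\ge\mu_n$, then (4) gives
$$\mathbb E(t-M_n)^+\le t-\mu_n+\gamma\mu_n\le(j+3)\gamma t.$$
If $t<\mu_n$, note that $x\mapsto\mathbb E(x-M_n)^+$ is convex and vanishes at zero. By (4), its value at $t$ is at most $\gamma t$. ∎

## Appendix C: Proof of Lemma 5

We may assume $F(x)>0$. Put
$$j=k-m+1,\qquad p=\mathbb P(X\ge y),\qquad s=\frac{x+y}2,\qquad d=\frac{y-x}2.$$

*The instance.* Let $N=k+1$, $\tau=0$ and $\delta=\mathbb E(X-s)^+>0$, so that $X$ has index $s$. With $c_0=1+d/(2s)$ we have
$$\mathbb E(X-s-d/2)^+\le\delta\le c_0\delta=\mathbb E(c_0X-s-d/2)^+.$$
By continuity, there is a $c\in[1,c_0]$ such that $cX$ has index $s+d/2$. Note that $cx\le x+d/2=s-d/2$.

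Let $X_1,\dots,X_N$ be independent copies of $X$. Independently of these and of each other, the relays are *strong* with probability $\rho=(j+1)/(4(k+1))$, and *ordinary* otherwise. A strong relay has reward $cX_i$, and an ordinary relay has reward $X_i$. We have $0<V\le y$.

*The effect of the memory limit.* Fix $\pi\in\Pi_m$. Call the last $h=\lceil j/2\rceil$ relays *late*, and the others *early*. Let $D_i$ be the event that relay $i$ is ordinary and is never probed. For early $i$, let $E_i$ be the event that relay $i$ is ordinary and is probed before any late relay wakes up.

Consider the $k+2-h$ relays up to and including the first late one. At most $m$ of them can be probed after that relay wakes up. Hence the number of events $D_i,E_i$ that occur is at least $k+2-h-m\ge(j+1)/2$, minus the number of strong relays.

Let $\mathbb Q$ denote probability conditional on $X_i\le x$ for all $i$. Under $\mathbb Q$, the expected number of strong relays is still $(j+1)/4$. Thus
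$$\sum_i\mathbb Q(D_i)+\sum_{i\text{ early}}\mathbb Q(E_i)\ge\frac{j+1}4. \tag{9}$$

*The loss.* By (2), $V-V(\pi)=\mathbb EZ$, where
$$Z=\Big(\max_i\kappa_i-\sum_iS_i\kappa_i\Big)+\sum_i(I_i-S_i)(R_i-\sigma_i)^+.$$
Both terms are non-negative. We identify two families of events on which $Z\ge d/2$.

1. The event $D_i$ occurs, $X_i\ge y$, and all other $X_r$ are at most $x$. Then $\kappa_i=s$, while a selected relay has capped reward at most $cx\le s-d/2$. Whether $D_i$ occurs does not depend on $X_i$, so this event has probability $pF(x)^k\,\mathbb Q(D_i)$.

2. The event $E_i$ occurs, a specified late relay $l$ is strong, $X_i,X_l\ge y$, and all other $X_r$ are at most $x$. If $i$ is selected, the first term of $Z$ is $\kappa_l-\kappa_i=d/2$. Otherwise, the second term is at least $R_i-s\ge d$. Whether $E_i$ occurs does not depend on $X_i$, on $X_l$, or on whether $l$ is strong. This event therefore has probability $\rho p^2F(x)^{k-1}\,\mathbb Q(E_i)$.

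All these events are disjoint, because they specify different sets $\{r:X_r\ge y\}$. We sum over them using (9), and then use $p\ge1/(4k)$, $h\ge j/2$ and $\rho\ge j/(4k)$:
$$\mathbb EZ\ge\frac d2\,F(x)^k\,p\min\{1,h\rho p\}\,\frac{j+1}4\ge2^{-10}\Big(\frac jk\Big)^3d\,F(x)^k.$$
Divide by $V\le y$. ∎

## Appendix D: Proof of Corollary 1

The triangle inequality and Jensen's inequality give $g_n\le\mathbb E|M_n/\mu_n-1|\le2g_n$. With Theorems 1 and 2, this proves the first assertion.

For finitely many values, (1) gives $g_n=\Theta((1-p)^n)$, and Theorem 1 gives the upper bound. For the lower bound, let $m\ge1/(4p)$, and apply Lemma 5 with $k=m$ and with $x<y$ the two largest values of $X$. This gives $\varepsilon_m=\Omega(m^{-3}(1-p)^m)$.

For uniform $G$, the density of $X$ is bounded above and away from zero near its upper endpoint. Thus (1) gives $g_n=\Theta(1/n)$. For Pareto $G$ with tail exponent $\nu>1$, the mean $\mu_n$ is asymptotically proportional to $n^{(1-a)/\nu}$. Hence $g_n\to2^{(1-a)/\nu}-1>0$.

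For exponential and log-normal $G$, there are standard constants $a_n,b_n$ such that $(M_n-b_n)/a_n$ converges to the Gumbel law, together with its absolute moments [21], [22]. The maximum of two independent Gumbel variables is a Gumbel variable shifted by $\ln2$. Since $a_n/b_n\to0$, it follows that $g_n\sim(a_n/b_n)\ln2$. Explicitly,
$$g_n\sim\frac{(1-a)\ln2}{\ln n}\quad\text{and}\quad g_n\sim\frac{(1-a)s\ln2}{\sqrt{2\ln n}},$$
respectively, where $s$ is the standard deviation of $\ln G$.

Finally, a monotone hazard rate variable has the form $\phi(E)$, where $E$ is standard exponential and $\phi\ge0$ is non-decreasing and concave. In particular, $\phi(z)/z$ is non-increasing. Let $f_n$ be the density of the maximum of $n$ exponentials, whose mean is the harmonic number $H_n$. The ratio $f_{2n}/f_n$ is increasing, so the density $zf_{2n}(z)/H_{2n}$ stochastically dominates $zf_n(z)/H_n$. Integrating $\phi(z)/z$ against both gives $\mu_{2n}/H_{2n}\le\mu_n/H_n$. Thus $g_n\le H_{2n}/H_n-1$, with equality for the exponential law. For this class, $\gamma_m\sim\ln2/\ln m$.

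In every case but the first, $\gamma_{2m}=\Theta(\gamma_m)$, and the stated rates follow. The last three asymptotic formulas also verify (8). ∎

## Appendix E: Proof of Theorem 3

*Upper bound on the loss.* Assume $V>0$. Define $\theta_N=0$ and $\theta_{i-1}=\mathbb E\max\{K_1,\theta_i\}$. These numbers lie in $[0,\alpha]$. Probe relay $i$ on waking up if $\sigma_i\ge\theta_i$, and otherwise put it to sleep. Select it and stop if $K_i\ge\theta_i$.

A probed relay with $R_i>\sigma_i$ is selected, as is a relay that wakes up with $\kappa_i>\alpha$. Both subtracted sums in (2) therefore vanish. The payoff is $\theta_0=v_N(K_1^+)$, which is at least $c_{\rm HK}V$ by (7).

*Lower bound on the loss.* Fix $\eta>0$. Choose $n$ and $Y$ with $v_n(Y)<(c_{\rm HK}+\eta)\,\mathbb E\max_{i\le n}Y_i$. By truncating, rounding, scaling and moving a small mass to zero, we may assume that $Y$ has finite support in $[0,1]$ and that $q=\mathbb P(Y=0)\in(0,1)$.

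For a large integer $r$, let $Y^{(r)}$ have c.d.f. $\mathbb P(Y\le\cdot)^{1/r}$, and put $p=1-q^{1/r}=O(1/r)$. Take $N=nr$, $\tau=0$ and $\delta=p$. Draw $\sigma_i$ from the law of $Y^{(r)}$ conditioned to be positive. Set $R_i=(1+\sigma_i)G_i$, where the $G_i$ are independent Bernoulli$(p)$ variables. Then $\sigma_i$ is indeed the index, and $\kappa_i=\sigma_iG_i$ has the law of $Y^{(r)}$. Hence $V=\mathbb E\max_{i\le n}Y_i$.

Call a relay *live* if $G_i=1$. In (2), each live relay that is probed but not selected costs $1$, and no capped reward exceeds $1$. The payoff of a policy in $\Pi_m$ is therefore at most the expected capped reward of the first live relay it probes, taken as zero if there is none.

Condition on all indices and on the policy's randomization. Until it finds a live relay, the policy probes along a fixed list. Call a pair of listed relays *inverted* if they are listed in the opposite order to their wake-ups. When the first-listed member of such a pair is probed, the other is awake. There are thus at most $mN$ inverted pairs. Except with probability $mNp^2$, no inverted pair has both members live. In that case the first live relay on the list is the listed live relay that woke up first.

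Divide the relays into $n$ consecutive blocks of size $r$, and let $Z_b$ be the largest capped reward in block $b$. The blocks are conditionally independent, and the first block containing a listed live relay is a stopping time. The conditional bound on the payoff is therefore at most $mNp^2$ plus the optimal stopping value of $Z_1,\dots,Z_n$ given the indices. This bound does not depend on the policy.

For $x\ge0$, the conditional c.d.f. of $Z_b$ is $(1-p)^{N_b(x)}$, where $N_b(x)$ counts the indices above $x$ in block $b$. The variable $pN_b(x)$ has variance at most $rp^2\to0$, and mean
$$r\big(1-\mathbb P(Y\le x)^{1/r}\big)\to-\ln\mathbb P(Y\le x).$$
Thus the conditional c.d.f. converges in probability to that of $Y$. The optimal stopping value is a bounded continuous function of finitely many such probabilities. Since $mNp^2\to0$, we obtain $\limsup_{r\to\infty}V_m\le v_n(Y)$. Let $\eta\to0$. ∎

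## Appendix F: Proof of Theorem 4

Write $\gamma=\gamma_m$. If $\gamma>1/6$, the bound exceeds one and is met by dropping the packet. Assume $\gamma\le1/6$.

The sleepers, and the relays probed in Step 1, are determined by the sequence alone. Let $C$ be the total cost of Step 1. Let $U$ be the expected maximum of zero and the capped rewards of the non-sleepers. As in Appendix A, (2) gives $V(\mathrm{BUDGET})\ge U-C$.

*Bounding $V-U$.* If no sleeper has a positive index, then $U=V$. Otherwise, choose a sleeper whose level $t$ is highest, and put $\beta=\gamma^2t$.

- If that sleeper is cheap, let $A$ be the set of relays of level $t$ probed in Step 1. Their costs total at least $\beta$, and each is at most $\beta/m$.
- If it is not cheap, let $A$ be the $m$ relays held at the end. Each has level at least $t$ and cost greater than $\beta/m$.

In both cases Lemma 4 applies, and
$$\Delta:=\mathbb E\big(t-\max_{i\in A}R_i\big)^+\le\gamma t\big(9+\log(1/\gamma)\big).$$
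Every sleeper has capped reward below $(1+\gamma)t$. Hence $V-U\le\gamma t+\Delta$. Also $U\ge t-\Delta$. It follows that
$$\frac{V-U}{V}\le\frac{\gamma t+\Delta}{U+\gamma t+\Delta}\le\frac{\gamma t+\Delta}{t}\le\gamma\big(10+\log(1/\gamma)\big). \tag{10}$$

*Bounding $C$.* Suppose $C>0$, and put $z=C/(5\gamma)$. At most $2\gamma^2\ell$ is spent at level $\ell$. Summing the geometric series, the levels below $z$ account for at most $2\gamma(1+\gamma)z<C/2$. Hence the set $A'$ of relays probed in Step 1 with level at least $z$ has total cost at least $C/2$.

For $i\in A'$, put
$$t_i=\max\{z,m\delta_i/\gamma\},\qquad w_i=\frac{\delta_i}{16\gamma t_i}.$$
Since relay $i$ is cheap, $t_i\le\ell_i\le\sigma_i$. Also $w_i\le1/(16m)$. Lemma 3(i) therefore gives $\mathbb P(\kappa_i\ge t_i)\ge w_i$. Moreover, $\sum_{i\in A'}w_i\le C/(16\gamma z)=5/16$.

Each $\kappa_i$ thus stochastically dominates $t_i$ times a Bernoulli$(w_i)$ variable. Counting only outcomes in which exactly one of these independent variables equals one, we get
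$$V\ge\sum_{i\in A'}t_iw_i\prod_{r\in A'\setminus\{i\}}(1-w_r)\ge\frac{11}{16}\cdot\frac{C}{32\gamma}.$$
Hence $C\le47\gamma V$. Together with (10), this proves the theorem. ∎

## Appendix G: Proof of Theorem 5

Since $g_{m+1}(F)\le\gamma_{m+1}\le\gamma_m$, condition (8) gives $\gamma_{m+1}/\gamma_m\to1$. The upper bound follows from Theorem 4.

For the lower bound, let $m$ be large, and put
$$\gamma=\gamma_m,\quad\Lambda=\log(1/\gamma),\quad\omega=\gamma\Lambda,\quad J=\lfloor\Lambda\rfloor,\quad k=2^Jm,\quad T=\lfloor1/(3\omega)\rfloor.$$
Then $\omega\to0$, $\gamma=o(\omega)$, $k\le m/\gamma$ and $1/(4\omega)\le T\le2^J$. Scale $X\sim F$ so that $\mu_k=1$, and take the probing cost to be $\delta=\gamma/k$.

*The sequences.* For $1\le r\le T$, block $r$ consists of $k$ relays distributed as $c_rX$, where $c_r=e^{3\omega r}\in[1,e]$. Let $\mathcal I_r$ be the sequence consisting of blocks $1,\dots,r$. Probing the whole of block $r$ shows that the benchmark for $\mathcal I_r$ is at least $c_r-\gamma\ge(1-\gamma)c_r$.

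Let $Z_r$ be the largest reward before block $r$, with $Z_1=0$. It is stochastically dominated by $c_re^{-3\omega}M_{2^Jk}$. Since $\mu_{2^Jk}\le(1+\gamma)^J\le e^\omega$, (4) gives
$$\mathbb E\big(Z_r-c_re^{-2\omega}\big)^+\le\gamma c_r. \tag{11}$$

*A block with few probes.* Fix a randomized blind policy in $\Pi_m$. If its relative loss on $\mathcal I_T$ exceeds $\omega$, there is nothing to prove. Otherwise its payoff there is at least $(1-\omega-\gamma)c_T$. By (4) and (11), the expected largest reward in $\mathcal I_T$ is at most $(1+2\gamma)c_T$. The expected number of probes is therefore at most
$$\frac{(\omega+3\gamma)c_T}{\delta}\le6\Lambda k.$$
Hence some block $r$ receives at most $6\Lambda k/T\le24\Lambda^2m$ probes in expectation.

Now run the policy on $\mathcal I_r$. It behaves as on $\mathcal I_T$ until it tries to continue past block $r$. After that it can make at most $m$ probes. Its expected number of probes in block $r$ is thus at most
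$$n=2^{J_0}m,\qquad J_0=\lceil\log(25\Lambda^2)\rceil=o(J).$$
By (8),
$$\mu_n=\prod_{i=J_0}^{J-1}\big(1+g_{2^im}(F)\big)^{-1}=1-(1+o(1))\omega,\qquad e^{-\omega}\le\mu_n\le1. \tag{12}$$

*The reward on $\mathcal I_r$.* Put $v=(1+2\gamma)\mu_n\ge e^{-2\omega}$. By (4) and Markov's inequality, $F(v)^n\ge1/2$. For $x\ge v$ it follows that
$$1-F(x)^n\ge n(1-F(x))F(x)^{n-1}\ge\tfrac n2(1-F(x)).$$
Integrating and using (4) again, we obtain $n\,\mathbb E(X-v)^+\le2\gamma$.

The selected reward is at most
$$c_rv+(Z_r-c_rv)^++\sum_{i\in\text{block }r}I_i\,(R_i-c_rv)^+.$$
Each $I_i$ is independent of $R_i$, so the last sum has expectation at most $2\gamma c_r$. By (11), the payoff is at most $c_r(v+3\gamma)\le c_r(\mu_n+5\gamma)$. By (12), the relative loss on $\mathcal I_r$ is at least
$$1-\frac{\mu_n+5\gamma}{1-\gamma}=(1-o(1))\,\omega,$$
uniformly over policies. ∎
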